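# Grouping dependence of PDG scale factors and of their alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages are usually passed on as a value and an error, and are then averaged again. We find all continuous, affinely covariant rules for such pairs whose central value does not depend on the grouping of the data. They are the power-weighted means and the envelopes. We then consider rules that can only reduce weights, that do so by a fixed factor on some open set of inputs, and that leave large consistent groups essentially unscaled. For $N\to\infty$ independent Gaussian measurements with correct errors in a fixed range, choosing the grouping after seeing the data gives the same limiting set of results as discarding data at will. For equal errors, the largest spurious significance is asymptotic to $0.636\sqrt N$ standard deviations for every such rule. This includes the Particle Data Group prescription, and its hierarchical alternative (with prior parameter $\alpha>3$) when reported as a posterior mean and standard deviation.

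## 1 Introduction

Most averages in experimental science are built in stages. Runs are combined into channels, channels into the result of a collaboration, and these results into a world average. Each stage normally hands a value and an error to the next. For the ordinary weighted average the staging has no effect on the outcome.

This changes once the error responds to the scatter of the inputs, as in the prescription of the Particle Data Group (PDG) [1], which goes back to Birge [2]. For $n$ inputs the error is left alone if $\chi^2\le n-1$. Otherwise it is enlarged by $S=\sqrt{\chi^2/(n-1)}$, with very imprecise inputs omitted from the computation of $S$.

Erler and Ferro-Hernández [3] objected that data have no canonical division into individual measurements, and that repeated scaling moves the central value. D'Agostini [4] exhibited such a shift in the charged kaon mass, of about the size of the quoted error. The hierarchical model proposed in Ref. [3] avoids the problem only if information on its hyper-parameter is handed on as well. Two questions remain. Can a better rule for values and errors respond to discrepancies and still be independent of the grouping? If not, can a sufficiently mild rule keep the dependence small?

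In this paper we answer both questions for rules that are covariant under changes of origin, unit and sign.

1. A continuous rule whose central value is independent of the grouping is a power-weighted mean or an envelope (Theorem 1). The former ignores discrepancies, and the latter gains nothing from repeated measurements.
2. Suppose that a rule can only reduce weights, does so by a fixed factor on some open set of inputs, and does not penalize large consistent groups. For large Gaussian samples, the freedom to regroup is then as strong as the freedom to discard measurements (Theorem 2). The limiting set of attainable results is explicit and does not depend on the rule.

In particular, a rule that enlarges errors by only one percent, and only for gross discrepancies, has the same limiting ambiguity as the PDG prescription. The second result concerns the range of all groupings, and the extreme ones are chosen with knowledge of the data.

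Characterizations of means through associativity have a long history [5–7]. Recent results of this kind concern the fusion of densities [8] and online learning [9]. We return to them in Section 7.

The next section fixes the definitions, and Sections 3 and 4 contain the two main results. Sections 5 and 6 apply the second one to the PDG prescription and to the hierarchical model.

## 2 Averaging rules

### 2.1 Rules and groupings

An *entry* is a pair $x=(y,\sigma)$ in the half-plane $H=\mathbb R\times(0,\infty)$, and its *weight* is $w=\sigma^{-2}$. A *rule* is a family of Borel maps $A_n:H^n\to H$, $n\ge2$, that are symmetric in their arguments and commute with
$$
(y,\sigma)\mapsto(ay+b,\,|a|\sigma),\qquad a\neq0. \tag{1}
$$
We write $Y$ and $W$ for the value and the weight of the output.

A *grouping* of a data set repeatedly replaces two or more entries by their average until one entry is left. Every measurement is used exactly once.

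### 2.2 Conservative rules

The following conditions are needed from Section 4 onwards. Here $J\subset(0,\infty)$ is a compact interval, possibly a single point.

**(C1) Weights can only be reduced.** For every input there are numbers $v_i$ such that
$$
W=\sum_i v_i,\qquad WY=\sum_i v_iy_i,\qquad 0\le v_i\le w_i. \tag{2}
$$

**(C2) Weights are sometimes reduced.** For some $k\ge2$ and $\rho<1$ there is a non-empty open set $U\subset H^k$ on which $W\le\rho\sum_iw_i$.

**(C3) Large consistent groups are not penalized.** Take groups of $n\to\infty$ entries with errors in $J$, ordinary weighted mean $\bar y$, and $\limsup\chi^2/n<1$. Add one further entry with $w_0=o(n)$ and $w_0(y_0-\bar y)^2=o(n)$. Averaging these $n+1$ entries in one step then gives $W=\sum_iw_i-o(n)$.

If (C1) holds, induction shows that Eq. (2) also holds for the result of any grouping, in terms of the original measurements. Moreover, $W=\sum w_i$ forces $v_i=w_i$. Hence a continuous rule obeying (C1) obeys (C2) unless it is the ordinary weighted average.

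The PDG prescription has $v_i=w_i/S^2$ with $S\ge1$. The methods of Paule and Mandel [10] and of DerSimonian and Laird [11] have $v_i=1/(\sigma_i^2+\hat\tau^2)$, where $\hat\tau$ is estimated from the scatter. All three reduce to the ordinary average when $\chi^2\le n-1$, and all three enlarge the error for two discrepant entries of similar precision. They therefore satisfy (C1)–(C3) for every $J$.

## 3 Rules that do not depend on the grouping

In this section we assume only that $x*x'\equiv A_2(x,x')$ is continuous, and that all groupings of any data set give the same central value.

### 3.1 From the central value to the error

Write $x\sim x'$ if replacing $x$ by $x'$ never changes the central value of a data set, including the data set that consists of $x$ alone. This equivalence relation is invariant under Eq. (1) and compatible with $*$. It is closed, because every central value can be computed with $*$ alone. The results of two groupings of the same data are equivalent.

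Equivalent entries have the same value. By invariance, there is thus a closed subgroup $\Gamma$ of $(0,\infty)$ such that $(y,\sigma)\sim(y,\sigma')$ exactly when $\sigma'/\sigma\in\Gamma$.

Suppose that $\Gamma\ne\{1\}$. By reflection symmetry the axis $y=0$ is closed under $*$. Its quotient $F=(0,\infty)/\Gamma$ is a circle or a point. On $F$ the operation is continuous, commutative and associative, and rescalings act transitively by automorphisms.

Every compact topological semigroup contains an element with $u*u=u$ [12], so by transitivity all $u\in F$ have this property. Any finitely many of the compact sets $u*F$ intersect, so they all have a common point $z$. It satisfies $u*z=z$ for all $u$. Such a point is unique, hence fixed by all rescalings, and $F$ is a single point.

The central value of $x*x'$ is then independent of the errors. Taking them equal and reflecting shows that it is the midpoint $(y+y')/2$. But iterated midpoints depend on the grouping.

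This contradiction gives $\Gamma=\{1\}$. The error is therefore independent of the grouping too, $*$ is associative, and $A_n$ is its iterate. By covariance, the average of $n$ copies of $x$ has the form
$$
x^n=(y,\lambda_n\sigma),\qquad \lambda_{mn}=\lambda_m\lambda_n .
$$
There are two cases.

### 3.2 Repetition changes the error

Let $\lambda_2\ne1$. If $x^m=x^n$ for some $m<n$, the powers of $x$ would form a finite set, which is incompatible with $\lambda_{2^j}=\lambda_2^j$. Hence $m/n\mapsto\lambda_m/\lambda_n$ is an injective homomorphism of the positive rationals into $(0,\infty)$. Its image $\Lambda$ is not cyclic, and is therefore dense.

Commutativity and associativity give
$$
(x*x')^n=x^n*x'^{\,n}.
$$
Thus $*$ commutes with multiplication of all *errors* by $\lambda_n$ at fixed values. The same follows for every factor in $\Lambda$, and by continuity for every positive factor. In view of Eq. (1), $*$ then also commutes with multiplication of all *values* by any $a\neq 0$ at fixed errors, and by continuity with $a=0$.

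Consequently, the error of $x*x'$ does not depend on $y$ and $y'$. Its value is $\theta y+(1-\theta)y'$, with a continuous function $\theta=\theta(\sigma/\sigma')$.

For any number of entries with equal errors, the central value is then a symmetric linear function whose coefficients sum to one. It is the arithmetic mean. Applied to $(1,1)^m*(0,1)^n$, this gives
$$
\theta(\lambda_m/\lambda_n)=\frac{m}{m+n}.
$$
The homomorphism $\lambda_m/\lambda_n\mapsto m/n$ therefore equals $\theta/(1-\theta)$, and is continuous at $1$. Since $\Lambda$ is dense, it must be a power $r\mapsto r^{-p}$ with $p\ne0$. So $\lambda_n=n^{-1/p}$, and the average $(Y,\sigma)$ satisfies
$$
\sigma^{-p}=\sum_i\sigma_i^{-p},\qquad Y=\sigma^{p}\sum_i\sigma_i^{-p}y_i \tag{3}
$$
for two entries whose errors have a ratio in $\Lambda$. Continuity and iteration extend Eq. (3) to all inputs.

### 3.3 Repetition leaves the error unchanged

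Let $\lambda_2=1$, so that $x*x=x$. Define $x\preceq x'$ by $x*x'=x'$. This is a closed partial order, invariant under Eq. (1), in which $x*x'$ is the least upper bound of $x$ and $x'$. Put $e=(0,1)$. We determine the order in four steps.

(a) If $(y,1)\succeq e$, reflection about $y/2$ gives $e\succeq(y,1)$. Hence $y=0$.

(b) The set $I=\{\sigma:(0,\sigma)\succeq e\}$ is the image of the axis under $x\mapsto e*x$, so it is an interval containing $1$. It is closed under multiplication and contains no pair $\sigma,1/\sigma$ with $\sigma\neq1$. It is not $\{1\}$, since otherwise $e*(0,2)$ would equal both $e$ and $(0,2)$. Therefore $I=[1,\infty)$ or $I=(0,1]$.

If $(y,\sigma)\succeq e$ with $\sigma\notin I$, then $(y,1)\succeq(y,\sigma)\succeq e$. By (a) we get $y=0$, and so $\sigma\in I$ after all. Thus $x\preceq x'$ always implies $\sigma'/\sigma\in I$.

(c) The section $P_\sigma=\{y:(y,\sigma)\succeq e\}$ is closed and symmetric, and is non-empty exactly for $\sigma\in I$. We claim that it is an interval.

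The set $P=e*H$ of entries above $e$ is path-connected. Identify $H$ with the group of increasing affine maps. The set of entries below any $x$ is then $xP^{-1}$, which is also path-connected.

Given $x=(y,\sigma)\succeq e$, join $e$ to $x$ by a path below $x$, and average each of its points with $e$. The new path joins $e$ to $x$ and lies between them in the order. For each $D$ between $0$ and $y$ it contains a point with $e\preceq(D,\sigma')\preceq x$. By (b) we have $\sigma/\sigma'\in I$, so $(D,\sigma)\succeq(D,\sigma')\succeq e$. This proves the claim.

(d) For $D>0$ write $(-D,1)*(D,1)=(0,S)$. By (a) and (b), $S=S(D)$ lies in $I\setminus\{1\}$. The common upper bounds of $(\pm D,1)$ are exactly the upper bounds of $(0,S)$, so
$$
(P_{S\sigma}-D)\cap(P_{S\sigma}+D)=S\,P_\sigma\qquad(\sigma>0). \tag{4}
$$
If $P_\sigma=\mathbb R$ for some $\sigma$, Eq. (4) would give $P_{\sigma/S^j}=\mathbb R$ for all $j$. This is impossible, because $\sigma/S^j$ eventually leaves $I$. Hence $P_\sigma=[-f(\sigma),f(\sigma)]$ for $\sigma\in I$, with $f(1)=0$, and Eq. (4) becomes
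$$
f(S\sigma)=D+Sf(\sigma).
$$
In particular $f(S)=D$. With $S'=S(D')$, computing $f(SS')$ in both orders gives $D+SD'=D'+S'D$. Thus $S(D)=1+D/c$ for a constant $c$, which is positive because $S(D)>0$ for all $D$.

It follows that $I=[1,\infty)$ and $f(\sigma)=c(\sigma-1)$. The order is inclusion of the intervals $[y-c\sigma,y+c\sigma]$, and the average $(Y,\sigma)$ is their envelope,
$$
Y-c\sigma=\min_i(y_i-c\sigma_i),\qquad Y+c\sigma=\max_i(y_i+c\sigma_i). \tag{5}
$$

Conversely, Eqs. (3) and (5) are plainly independent of the grouping. We have proved:

> **Theorem 1.** Let a rule be continuous on pairs of entries. Its central value is independent of the grouping for every data set if and only if it is a power-weighted mean (3) with $p\ne0$, or an envelope (5) with $c>0$.

In particular, such a rule is the ordinary weighted average as soon as two identical measurements are assigned the error $\sigma/\sqrt2$.

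## 4 Large data sets

We now determine the size of the ambiguity. No continuity is assumed in this section.

### 4.1 A block that loses weight

Assume (C1) and (C2). By covariance we may take $U$ to be invariant under Eq. (1). It then contains a tuple with values $\delta_1,\dots,\delta_k$ and positive rational weights $a_1,\dots,a_k$ that sum to one. Choose $0<\eta<1$ so that $U$ contains all tuples with values within $\eta$ of the $\delta_j$ and weights in $[(1-\eta)a_j,(1+\eta)a_j]$.

Let $M$ be such that all $a_jM$ are integers larger than one. Let $u>0$ and $h=(Mu)^{-1/2}$, and let $C$ be an interval of length $\eta h$. A *block* is a set of $M$ entries with weights in $[u,(1+\eta)u)$, divided into $k$ classes. Class $j$ has $a_jM$ members, with values in $C+h\delta_j$.

Average each class, and then average the $k$ results. By (C1), the result for class $j$ has its value in $C+h\delta_j$ and weight at most $(1+\eta)a_jMu$.

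If one of these weights is below $(1-\eta)a_jMu$, at least a fraction $\eta a_j/2$ of the weight of the block has already been lost. Otherwise, after a shift and a rescaling by $1/h$, the $k$ results lie in the chosen neighborhood in $U$. In either case the block retains at most the fraction
$$
\rho'=\max\Big\{\rho,\;1-\tfrac12\eta\min_ja_j\Big\}<1 \tag{6}
$$
of its weight. This bound is independent of $M$, whereas the offsets $h\delta_j$ vanish as $M\to\infty$.

### 4.2 Removing a subsample

Call the distribution of an entry *diffuse* if the mean weight $\langle w\rangle$ is finite and $y$ has a density given $w$. For an iid sequence with such a distribution, let $m_N$ be the smallest weight obtainable by grouping the first $N$ entries. Let $\gamma$ be the smallest constant such that
$$
\limsup_{N\to\infty} m_N/N\le\gamma\langle w\rangle\quad\text{almost surely}
$$
for every diffuse distribution. By (C1) and the law of large numbers, $\gamma\le1$. We show that $\gamma\le\rho'\gamma$.

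Fix a diffuse distribution and $\epsilon>0$. Choose finitely many disjoint weight ranges $[u,(1+\eta)u)$ that account for all but $\epsilon$ of $\langle w\rangle$. Assign the entries to the classes $1,\dots,k$ periodically by their index, with frequencies $a_j$.

Consider one weight range. Let $q(y)$ be the density of the values of its entries, normalized to the probability of the range. Cut the real line into cells $C$ of length $\eta h$. For each cell, form blocks by taking, in order of appearance, $a_jM$ entries of class $j$ with values in $C+h\delta_j$. No entry is used twice.

The fraction of the first $N$ entries that lie in complete blocks of the cell $C$ converges almost surely to $\min_j\int_Cq(y+h\delta_j)\,dy$. The sum of these limits over all cells is at least
$$
\int\min_jq(y+h\delta_j)\,dy .
$$
This tends to $\int q\,dy$ as $M\to\infty$, by continuity of translations in $L^1$. We can therefore fix $M$, and finitely many cells of positive frequency in each range, so that the unused entries have total weight at most $2\epsilon N+o(N)$.

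Now combine each block as in Section 4.1. The blocks of one cell are iid, and their members are independent and diffuse. Given the weights in a block and the differences between its values, the first value still has a density. By covariance, these conditioning data determine the output weight, and also the difference between the output value and the first value. The outputs of one cell are therefore again iid and diffuse.

By the definition of $\gamma$, they can be grouped into one entry whose weight is at most $\gamma$ times their total weight, up to $o(N)$. Finally, average the resulting entries together with the unused ones. Equations (2) and (6) give
$$
\limsup_{N\to\infty}m_N/N\le\gamma\rho'\langle w\rangle+2\epsilon .
$$
Since $\epsilon$ and the distribution were arbitrary, $\gamma\le\rho'\gamma$, and so $\gamma=0$. This proves:

> **Lemma.** Under (C1) and (C2), the first $N$ entries of a diffuse iid sequence can almost surely be grouped into a single entry of weight $o(N)$.

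### 4.3 The set of attainable results

Assume now also (C3). Let the measurements be iid, with $\sigma_i$ drawn from any distribution on $J$, and with $y_i$ Gaussian of mean $\mu$ and standard deviation $\sigma_i$. All quoted errors are thus correct. By covariance we may set $\mu=0$ in the derivation.

Represent a result by the point
$$
(m,z)=\frac1N\big(W,\;W(Y-\mu)\big),
$$
and let $\mathcal R_N$ be the set of these points over all groupings. Define the compact convex set
$$
\mathcal Z=\Big\{\big(\langle wg(y)\rangle,\ \langle w(y-\mu)g(y)\rangle\big):\ 0\le g\le1\Big\}. \tag{7}
$$
It describes the ordinary averages obtained when a measurement with value $y$ is kept with probability $g(y)$.

By Eq. (2), $\mathcal R_N$ is contained in
$$
\mathcal Z_N=\Big\{N^{-1}\sum_iv_i\,(1,y_i):\ 0\le v_i\le w_i\Big\}.
$$
The support function of $\mathcal Z_N$ in the direction $(\xi_1,\xi_2)$ is $N^{-1}\sum w_i(\xi_1+\xi_2y_i)_+$. It converges almost surely to the support function of $\mathcal Z$ for all rational $\xi$, and by convexity uniformly on the unit circle. Hence $\mathcal Z_N\to\mathcal Z$ in the Hausdorff distance. It remains to show that groupings reach all of $\mathcal Z$.

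For any $B>0$, Eq. (2) and the Cauchy–Schwarz inequality give
$$
WY^2\le\sum_iv_iy_i^2\le B^2W+\sum_{|y_i|>B}w_iy_i^2 . \tag{8}
$$
After division by $N$, the last sum has a limit that vanishes as $B\to\infty$.

Fix rational $a<b$. The measurements outside $[a,b]$ form a diffuse iid sequence. By the Lemma they can be grouped into one entry with $w_0=o(N)$. By Eq. (8), also $w_0y_0^2=o(N)$, and hence $w_0y_0=o(N)$.

The $n$ measurements inside $[a,b]$ are a positive fraction of the data. Let $c$ be the point of $[a,b]$ closest to zero. Given $\sigma$ and $y\in[a,b]$, the variable $r=|y-c|/\sigma$ has a density proportional to $e^{-r^2/2}$ times a non-increasing, non-constant function on $[0,\infty)$. Its second moment is therefore less than one. Since $\chi^2\le\sum w_i(y_i-c)^2$, these measurements satisfy
$$
\limsup\chi^2/n<1 . \tag{9}
$$

Average them in one step together with the entry $(y_0,w_0)$. By (C3) only $o(N)$ of the weight is lost. As the values in $[a,b]$ are bounded, Eq. (2) shows that the result converges to the point of $\mathcal Z$ for which $g$ is the indicator function of $[a,b]$.

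These points are dense in $\mathcal Z$. Indeed, at fixed $m\in(0,\langle w\rangle)$ the extreme values of $z$ in Eq. (7) belong to the two half-lines of that weight. Sliding an interval of weight $m$ from left to right covers all intermediate values, and its ends can be approximated by rationals. Since $\mathcal Z$ is compact, $\mathcal R_N\to\mathcal Z$.

Finally, consider the apparent significance $|Y-\mu|\sqrt W=\sqrt N\,|z|/\sqrt m$. Let $Z_N^{\rm group}$ be its maximum over all groupings. Let $Z_N^{\rm select}$ be its maximum over the ordinary averages of all non-empty subsets of the data.

The subsets, including the empty one, generate $\mathcal Z_N$ as a convex hull, and each region $z^2\le \text{const}\cdot m$ is convex. So $Z_N^{\rm select}$ is also the maximum over $\mathcal Z_N$, and
$$
Z_N^{\rm group}\le Z_N^{\rm select}. \tag{10}
$$
The function $|z|/\sqrt m$ is continuous for $m>0$. By Eq. (8), for large $N$ it is uniformly small on the part of $\mathcal Z_N$ near $m=0$. Both maxima, divided by $\sqrt N$, therefore converge to the supremum over $\mathcal Z$. We have proved:

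> **Theorem 2.** Let a rule satisfy (C1)–(C3), and let the measurements be iid and Gaussian with correct errors in $J$. Then, almost surely, $\mathcal R_N\to\mathcal Z$ in the Hausdorff distance, and
> $$
> \lim_{N\to\infty}\frac{Z_N^{\rm group}}{\sqrt N}=\lim_{N\to\infty}\frac{Z_N^{\rm select}}{\sqrt N}=\sup_{(m,z)\in\mathcal Z,\ m>0}\frac{|z|}{\sqrt m}.
> $$
> In particular, a continuous rule obeying (C1) and (C3) is either the ordinary weighted average or has this maximal ambiguity.

Every real number is the weighted mean over some interval. Any prescribed central value can therefore be approached, with a quoted error of order $N^{-1/2}$.

The construction also applies to discrepant data. For any diffuse distribution with errors in $J$ and $\langle y^2\rangle<\infty$, Eq. (9) holds on every interval shorter than $\min J$. The result can be steered into any such interval of positive probability, again with an error of order $N^{-1/2}$.

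## 5 Measurements of equal precision

### 5.1 The largest significance

Let all errors equal one, and let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Then
$$
\mathcal Z=\big\{(m,z):\ 0\le m\le1,\ |z|\le\varphi(\Phi^{-1}(m))\big\},
$$
and the limit in Theorem 2 is
$$
\max_a\frac{\varphi(a)}{\sqrt{1-\Phi(a)}}=0.636\ldots \tag{11}
$$
The maximum satisfies $\varphi(a)/(1-\Phi(a))=2a$. The left side has slope less than one, so the solution $a=0.612\ldots$ is unique. It corresponds to keeping the highest 27% of the measurements.

### 5.2 The PDG prescription

For a mild rule, the groupings of Section 4 may have many stages. For the PDG prescription four averages suffice.

The best subset consists of the $n$ highest or the $n$ lowest values, say the highest. By the uniqueness just noted, $n/N\to0.270\ldots$ Split the other measurements by rank into a lower and an upper half. The means and variances of the three parts converge to those of truncated Gaussians. By the argument leading to Eq. (9), all three limiting variances are below one.

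For large $N$ the two halves are therefore averaged with $S=1$. Their weights satisfy $W_1/W_2\to1$, and the difference $\Delta$ of their values has a positive limit. Since their precisions are comparable, averaging them gives the weight
$$
w_0=\frac{W_1+W_2}{\chi^2}=\frac{(W_1+W_2)^2}{W_1W_2\Delta^2}=O(1),
$$
and a bounded value.

Averaging this entry with the $n$ highest measurements again gives $S=1$. The significance is
$$
\frac{\sum_{\rm highest}(y_i-\mu)+O(1)}{\sqrt{n+O(1)}}=Z_N^{\rm select}+O(N^{-1/2}).
$$
Together with Eq. (10), this gives:

> **Proposition 1.** For the PDG prescription and iid Gaussian measurements with correct and equal errors, $0\le Z_N^{\rm select}-Z_N^{\rm group}=O(N^{-1/2})$ almost surely. A grouping with four averages achieves this.

### 5.3 A numerical example

Take 100 measurements with unit errors, in which the values $-2,-1,0,1,2$ occur $6,24,40,24,6$ times. A single average gives $0.00\pm0.10$, with $\chi^2=96$ for 99 degrees of freedom. The same data can be averaged in four steps:

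| Step | Inputs | $\chi^2$/dof | $S$ | Result |
|---|---|---|---|---|
| 1 | the 30 negative values | 4.8/29 | 1 | $-1.20\pm0.18$ |
| 2 | the 40 zeros | 0/39 | 1 | $0.00\pm0.16$ |
| 3 | results of steps 1 and 2 | 24.7/1 | 4.97 | $-0.51\pm0.59$ |
| 4 | result of step 3 and the 30 positive values | 12.4/30 | 1 | $1.05\pm0.17$ |

Every measurement has been used once, and the only departure from ordinary averaging was to enlarge one error. The outcome lies $6.0$ standard deviations from zero.

## 6 The hierarchical model

For $n$ entries and $t=\tau^2\ge0$, the posterior of Ref. [3] is
$$
p(\mu,t)\propto\prod_{i=1}^n(\sigma_i^2+t)^{-\frac12(1+\alpha/n)}\exp\Big[-\frac{(y_i-\mu)^2}{2(\sigma_i^2+t)}\Big]. \tag{12}
$$
We take $\alpha>3$, which includes the values 6 and 10 used in the examples there. The rule returns the posterior mean and standard deviation of $\mu$. The marginal density of $t$ falls like $t^{-(n+\alpha-1)/2}$, so both are finite for $n\ge2$. They are continuous by dominated convergence. In this section, brackets denote posterior means.

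### 6.1 Reduction of the weights

Put $w_i(t)=1/(\sigma_i^2+t)$ and $W(t)=\sum w_i(t)$. At fixed $t$, the parameter $\mu$ is Gaussian with mean $\sum w_i(t)y_i/W(t)$ and variance $1/W(t)$. Hence
$$
\frac1W=\operatorname{Var}\mu\ge\Big\langle\frac1{W(t)}\Big\rangle>\frac1{\sum_iw_i}.
$$
The numbers $v_i=W\langle w_i(t)/W(t)\rangle$ therefore satisfy (C1). The strict inequality and continuity give (C2).

### 6.2 Large consistent groups

Ref. [3] found no asymptotic scaling for equal errors and a reduced $\chi^2$ below one. For (C3) we must also control the additional entry.

Let $n$ entries have unit errors, mean zero and $\chi^2=Q$, with $\kappa^2\equiv1-Q/n$ positive and bounded away from zero. Let the additional entry have value $\Delta\ge0$ and variance $s=1/w_0$, where $w_0$ and $w_0\Delta^2$ are $o(n)$. Define
$$
V=s+t+\frac{1+t}{n},\qquad g(t)=\frac{\sqrt{n+1}\,(1+t)\Delta}{nV},\qquad\beta=\frac12+\frac{\alpha}{2(n+1)} .
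$$
At fixed $t$, the parameter $\mu$ has mean $g/\sqrt{n+1}$ and variance at most $(1+t)/n$. Thus
$$
n\operatorname{Var}\mu\le1+\langle t\rangle+\operatorname{Var}g, \tag{13}
$$
and it suffices to show that the last two terms vanish in the limit.

The marginal density of $t$ is proportional to $e^{-\Psi}$, where
$$
\Psi=\Big(n\beta-\frac12\Big)\ln(1+t)+\frac{Q}{2(1+t)}+\Big(\beta-\frac12\Big)\ln(s+t)+\frac12\ln V+\frac{\Delta^2}{2V}.
$$
Using $t/(1+t)\le\ln(1+t)$, we find
$$
\Psi(t)-\Psi(0)\ge\tfrac12(n\kappa^2-1)\ln(1+t)-\tfrac12w_0\Delta^2 .
$$
Also $\Psi'\le O(n)$, so $\Psi(t)-\Psi(0)$ is bounded above on $[0,1/n]$. The normalized density is therefore at most $e^{o(n)}(1+t)^{-cn}$ for some $c>0$. All positive moments of $t$ tend to zero.

If $s\ge1$, then $g^2\le2(w_0\Delta^2/n)(1+t)^2$, and so $\operatorname{Var}g\to0$.

If $s<1$, then $g$ is non-increasing and $|g'|\le2w_0g$. Differentiation gives, uniformly in $t$,
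$$
\frac{2(1+t)^2}{n}\,\Psi'=\kappa^2-g^2+t+o(1)(1+t)^2 . \tag{14}
$$
Put $g_*=\min\{g(0),\kappa\}$ and $f=(g_*-g)(1+t)^2$. Since $f(0)\le0$, integration by parts gives $\langle f\Psi'\rangle\le\langle f'\rangle$ for large $n$. Moreover, $|f'|\le o(n)(1+g)(1+t)^2$. With Eq. (14) this yields
$$
\big\langle(g_*-g)(\kappa^2-g^2)\big\rangle\le\big\langle(1+g)\,[\,t+o(1)(1+t)^2\,]\big\rangle .
$$

Let $X^2=\langle(g_*-g)^2\rangle$. The left side is at least $\kappa X^2$, because either $g_*=\kappa$ or $0\le g_*-g\le\kappa-g$. By the Cauchy–Schwarz inequality, the right side is at most $(2+X)\,o(1)$. Hence $\operatorname{Var}g\le X^2\to0$.

In both cases Eq. (13) gives $W\ge n-o(n)$, which is (C3). This proves:

> **Proposition 2.** For $\alpha>3$, the rule given by the posterior mean and standard deviation of Eq. (12) satisfies (C1) and (C2). It satisfies (C3) when $J$ is a single point. For Gaussian measurements with correct and equal errors, it therefore has the same limiting set of results as the PDG prescription, and the same constant (11).

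## 7 Relations to other work

References [3,4] identified the dependence on the grouping, and Ref. [4] illustrated it with the kaon data. We are not aware of an earlier classification of the rules for values and errors that avoid it, or of a determination of its full extent.

The use of repeated copies in Section 3.2 is a classical device. It appears in Kolmogorov's characterization of means [5] and in Bohnenblust's characterization of power sums [6]; see also Ref. [7]. Those two theorems concern a single real variable and assume monotonicity.

Thapa et al. [8] characterize associative fusion rules for densities, assuming additive weights and mixing coefficients that depend on the weights alone. These assumptions exclude scale factors from the outset, whereas in Theorem 1 both outputs may depend on the discrepancy. Reference [9] derives an additive structure from order invariance for online learners. The envelope (5) is not additive, and an envelope prescription has been used in practice for parton distributions [13].

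Up to normalization, the set $\mathcal Z$ is the lift zonoid of Koshevoy and Mosler [14], and the convergence $\mathcal Z_N\to\mathcal Z$ is the standard law of large numbers for such sets. The optimization in Eq. (11) is the one behind Kelley's 27% rule [15]. The new content of Theorem 2 is that groupings fill this set for every rule satisfying (C1)–(C3).

## 8 Conclusions and outlook

No continuous covariant rule for values and errors can gain precision from repetition, respond to discrepancies, and keep its central value independent of the grouping. Under conditions (C1)–(C3), making the response milder does not reduce the limiting ambiguity for large Gaussian samples. It remains as large as if measurements could be discarded freely.

The practical consequence is that an enlarged error should not be the only error passed to a later average. For the PDG prescription without the cutoff, it is enough to pass on the unscaled average together with its $\chi^2$ and the number of measurements, and to scale once at the end. For the hierarchical model one can pass on the joint likelihood of $\mu$ and $\tau$, along the lines of Ref. [3].

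Our limit theorem concerns independent measurements and groupings that may depend on the data. For a grouping fixed in advance, reflection covariance makes the result for Gaussian data symmetric about $\mu$. We do not know whether iterated PDG errors retain their nominal coverage for every such grouping. Asymmetric errors and correlated measurements are also left for future work.
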